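# Chebyshev Stability on Large Graphs: A Linear Growth Theorem and a Sharp Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The local algorithm ChebyPush of Yang, Li, Liao, Lin and Wang is analyzed under a *stability assumption*: the Chebyshev polynomials $T_k(\mathbf P)$ of the random walk matrix have bounded $l_1$-norm. Paths satisfy it. We ask whether a stable graph can grow faster than a path, and prove that it cannot. Every connected, locally finite stable graph has linear volume growth. For bounded degree the estimate is uniform, so finite graphs with a common stability constant have diameter proportional to their size. We also find the slowest rate at which stability can fail. In every spectral dimension above one, the first $K$ norms have average $\Omega(\log K)$, and bounded-degree graphs of each such dimension attain this rate. Finally, we show that ChebyPush keeps its accuracy on all graphs, but that its worst-case work has exponent $2$ in $1/\epsilon$, rather than $1$.

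## 1 Introduction

Personalized PageRank and heat kernel PageRank are graph propagation (GP) vectors $f(\mathbf P)\mathbf e_s$. Yang et al. [1] expand $f$ in Chebyshev polynomials and evaluate the expansion locally with ChebyPush. Their error and running time bounds both assume that $\|T_k(\mathbf P)\|_1\le C$ for a universal constant $C$. A related weighted norm enters the running time of the later Lanczos Push algorithm [2].

It has not been known which graphs meet this requirement. The sequence $T_k(\mathbf P)\mathbf e_s$ solves a discrete wave equation [3], and Littman proved that the Euclidean wave equation is bounded on $L^1$ only in dimension one [4]. That theorem depends on curved wave fronts, which a general graph need not have. One might therefore hope for stable graphs of higher dimension. This suggests the question studied here: **can a graph satisfy the stability assumption and grow faster than a path?**

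The answer is no. The proof averages the wave over longer and longer time intervals. Whenever volume grows superlinearly, averaging must cancel a definite amount of positive and negative mass, and a stable wave has only a bounded amount to cancel. Our contributions are as follows.

**A linear growth theorem.** Stable graphs have linear volume growth, with no hypothesis on symmetry or degrees (Theorem 4.2). A version that is uniform over bounded-degree graphs (Theorem 4.5) rules out every bounded-degree family of sublinear diameter.

**A sharp logarithmic barrier.** In spectral dimension $\sigma>1$, the norms grow at least logarithmically on average (Theorem 5.1). For every real $\sigma>1$, some bounded-degree graph of that dimension has $\|T_k(\mathbf P)\|_1\le 6\log_2k+13$ for all $k\ge1$ (Theorem 5.2).

**Consequences for ChebyPush.** For GP functions with nonnegative Taylor coefficients, the error guarantee needs no stability assumption (Theorem 6.3). The running time guarantee does need it (Theorem 6.4).

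## 2 Preliminaries

### 2.1 Notations

Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are simple, undirected, connected and locally finite, and have at least one edge. They may be infinite. Let $\mathbf P=\mathbf A\mathbf D^{-1}$, where $\mathbf A$ is the adjacency matrix and $\mathbf D$ is the diagonal matrix of degrees $d_u$. Write $\mathrm{vol}(S)=\sum_{u\in S}d_u$. For the ball $B(s,r)$ of integer radius $r\ge1$, put
$$V(s,r)=\mathrm{vol}(B(s,r)),\qquad \rho(s,r)=V(s,r)/r .$$
The Chebyshev polynomials are defined by $T_k(\cos\theta)=\cos k\theta$ for $k\in\mathbb Z$. They satisfy $2T_iT_k=T_{k+i}+T_{k-i}$.

**Definition 2.1 (Stability).** Let
$$\Lambda(K)=\max_{0\le k\le K}\|T_k(\mathbf P)\|_1=\max_{0\le k\le K}\ \sup_s\|T_k(\mathbf P)\mathbf e_s\|_1 .$$
A graph is *$C$-stable* if $\Lambda(K)\le C$ for all $K$. It is *stable* if it is $C$-stable for some $C$.

We mostly work with degree-normalized vectors. Let $\mathbf Q=\mathbf D^{-1}\mathbf A$ and $\phi_s=\mathbf e_s/d_s$. The spaces $L^p$ and the inner product $\langle\cdot,\cdot\rangle$ give node $u$ the weight $d_u$. Thus $\mathbf Q$ is a self-adjoint contraction on $L^2$. For a polynomial $p$, we abbreviate $p(\mathbf Q)g$ to $pg$.

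We have $\|T_k(\mathbf P)\mathbf e_s\|_1=\|T_k\phi_s\|_{L^1}\ge1$. The operator $T_k(\mathbf Q)$ is a contraction on $L^2$, and it has norm $\|T_k(\mathbf P)\|_1$ on both $L^1$ and $L^\infty$.

The *spectral measure* $\mu_u$ on $[0,\pi]$ is defined by $\langle\phi_u,p\phi_u\rangle=\int p(\cos\theta)\,d\mu_u$. We say that the graph has *spectral dimension* $\sigma$ if $\mu_u[0,\theta]=\Theta(\theta^\sigma)$, uniformly in $u$ and $\theta\in(0,\pi]$. For lattices this is the usual dimension.

### 2.2 Existing Results and Their Limitations

Under the stability assumption, [1] bounds the time that ChebyPush needs for degree-normalized error $\epsilon$ by $O(K^2/\epsilon)$, where $K$ is the truncation step.

On $\mathbb Z$ we have $T_k(\mathbf P)\mathbf e_0=(\mathbf e_k+\mathbf e_{-k})/2$, so $\mathbb Z$ is $1$-stable. Every graph with $m$ edges is $\sqrt{2m}$-stable by Cauchy–Schwarz. For finite graphs, the issue is therefore whether $C$ is uniform over a family.

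Particular graphs can be treated by explicit calculation. On lattices, stability is a question about bounded powers of Fourier multipliers, as in the Beurling–Helson theorem [5]. On regular trees, explicit wave kernels are available [6]. In the continuous setting, Martini, Müller and Nicolussi Golo extend the Euclidean obstructions to sub-Laplacians on manifolds [7]. These arguments need symmetry or a smooth structure. We know of no earlier growth restriction for stable graphs in general.

## 3 A Chebyshev Cancellation Method

### 3.1 The Cancellation Inequality

For a finitely supported $g$ and a height $h>0$, define the *excess mass*
$$X_h(g)=\sum_ud_u\,(|g(u)|-h)_+=\min_{\|g'\|_\infty\le h}\|g-g'\|_{L^1}.$$
The first expression gives
$$X_h(g)\le \frac{\|g\|_{L^2}^2}{4h},\qquad \int_0^\infty X_h(g)\,dh=\tfrac12\|g\|_{L^2}^2. \tag{1}$$
The second gives, whenever $\|T_k(\mathbf P)\|_1\le C$,
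$$X_{h+h'}(g+g')\le X_h(g)+X_{h'}(g'),\qquad X_{Ch}(T_kg)\le C\,X_h(g). \tag{2}$$

**Definition 3.1 (Chebyshev average).** An *average* is a polynomial $p=\sum_i\nu_iT_i$, where $\nu$ is a symmetric, finitely supported probability distribution on $\mathbb Z$. Its *size* is $|\mathrm{supp}\,\nu|$.

Since $pT_k=\sum_i\nu_iT_{k+i}$, applying $p$ averages the wave in time. Multiplying averages convolves their distributions.

Fix an integer window $w\ge1$. Write $\mathrm{Av}$ for the mean over $-w\le k\le w$, and put
$$\Gamma_s(w)=\frac1{2w+1}\sum_{|k|\le3w}\|T_k\phi_s\|_{L^1}\le3\Lambda(3w).$$

**Lemma 3.2 (Cancellation).** *Let $p_1,\dots,p_J$ be averages of sizes at most $L_1,\dots,L_J$, with degrees summing to at most $w$. Let $g_0=\phi_s$ and $g_j=p_jg_{j-1}$. For all $h_1,\dots,h_J>0$,*
$$\Gamma_s(w)\ \ge\ \mathrm{Av}\,\|T_kg_J\|_{L^1}+\sum_{j=1}^J\left(\mathrm{Av}\,X_{h_j}(T_kg_{j-1})-\frac{L_j\|g_j\|_{L^2}^2}{h_j}\right).$$

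*Proof.* Put $w_j=3w-\sum_{i\le j}\deg p_i\ge2w$ and $\Phi_j=\sum_{|k|\le w_j}\|T_kg_j\|_{L^1}$. For $b>0$, the function $z\mapsto\min(|z|,b)$ is subadditive. Hence any finite family of reals $z_i$ satisfies
$$\sum_i|z_i|-\Big|\sum_iz_i\Big|\ \ge\ \sum_i(|z_i|-b)_+-\Big(\Big|\sum_iz_i\Big|-b\Big)_+ .$$
Let $\nu$ be the distribution of $p_j$. Take $b=h_j/L_j$ and $z_i=\nu_i\,(T_{k+i}g_{j-1})(u)$ for $i\in\mathrm{supp}\,\nu$. Then $\sum_iz_i=(T_kg_j)(u)$. Multiply the inequality by $d_u$, and sum over $u$ and over $|k|\le w_j$.

For each $i$, the index $k+i$ stays in $[-w_{j-1},w_{j-1}]$ and covers $[-w,w]$. Also $\sum_i(\nu_i|z|-b)_+\ge(|z|-h_j)_+$ for every real $z$. Therefore
$$\Phi_{j-1}-\Phi_j\ \ge\ \sum_{|k|\le w}X_{h_j}(T_kg_{j-1})-\sum_{|k|\le w_j}X_b(T_kg_j).$$
By (1), the last sum is at most
$$(6w+1)\frac{\|g_j\|_{L^2}^2}{4b}\le(2w+1)\frac{L_j\|g_j\|_{L^2}^2}{h_j}.$$
Sum over $j$, use $\Phi_J\ge\sum_{|k|\le w}\|T_kg_J\|_{L^1}$, and divide by $2w+1$. ∎

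### 3.2 Why Growth Forces Cancellation

Without cancellation, averaging $L$ time steps can lower the height of a wave by a factor of at most $L$. This is what happens on $\mathbb Z$. To use Lemma 3.2, we need the wave to be tall before averaging and more than $L$ times lower afterwards.

The first property comes from time reversal, in the form
$$g=2T_k(T_kg)-T_{2k}g. \tag{3}$$

**Lemma 3.3 (Persistence).** *Let $g$ be finitely supported.*

*(a) $\mathrm{Av}\,\|T_kg\|_{L^2}^2\ge\|g\|_{L^2}^2/30$.*

*(b) Suppose that $\Lambda(w)\le C$, that $\sum_ud_ug(u)=1$, and that $\mathrm{vol}(\mathrm{supp}\,g)\le W$. Then $\mathrm{Av}\,X_h(T_kg)\ge1/(18C)$ for $h=1/(6CW)$.*

*Proof.* By (3),
$$\|g\|_{L^2}^2\le8\|T_kg\|_{L^2}^2+2\|T_{2k}g\|_{L^2}^2.$$
In case (b), equations (2) and (3) and the bound $C\ge1$ give, for $|k|\le w$,
$$\tfrac12=1-3ChW\le X_{3Ch}(g)\le2C\,X_h(T_kg)+X_h(T_{2k}g).$$
Sum each inequality over $|k|\le w/2$. There are at least $(2w+1)/3$ such indices, and both $k$ and $2k$ lie in $[-w,w]$. Both claims follow. ∎

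For the second property, define for odd $L$ and $R$
$$b_R=\frac1R\sum_{|i|<R/2}T_i,\qquad p_{L,R}=\frac1L\sum_{|i|<L/2}T_{iR}.$$
The average $p_{L,R}$ has size $L$ and degree $(LR-R)/2$. Moreover,
$$b_{LR}=p_{L,R}\,b_R,\qquad b_R(\cos\theta)=\frac{\sin(R\theta/2)}{R\sin(\theta/2)}. \tag{4}$$
The next lemma adapts the standard argument that bounds heat kernels by volume [8].

**Lemma 3.4 (Spreading).** *For every $r\ge1$ and every odd $R$,*
$$\|b_R\phi_s\|_{L^2}^2\le\frac2{V(s,r)}+\frac{4r}{R^2}.$$

*Proof.* Let $\|g\|_{L^2}=1$ and $\psi=b_Rg$, so that $\langle b_R\phi_s,g\rangle=\psi(s)$. Since $\|\psi\|_{L^2}\le1$, some $v\in B(s,r)$ has $\psi(v)^2\le1/V(s,r)$. By (4),
$$\sum_{\{u,u'\}\in\mathcal E}(\psi(u)-\psi(u'))^2=\langle\psi,(\mathbf I-\mathbf Q)\psi\rangle\le\max_\theta\,(1-\cos\theta)\,b_R(\cos\theta)^2\le\frac2{R^2}.$$
Cauchy–Schwarz along a shortest path gives $(\psi(s)-\psi(v))^2\le2r/R^2$. Hence $\psi(s)^2\le2/V(s,r)+4r/R^2$. Take the supremum over $g$. ∎

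## 4 The Linear Growth Theorem

### 4.1 Arbitrary Locally Finite Graphs

We first bound the number of large increases of $\rho(s,\cdot)$ that one node can see.

**Lemma 4.1.** *Let $1=R_0<R_1<\dots<R_J$ be powers of $3$ with $\Lambda(3R_J)\le C$. Suppose that for each $j\ge1$ there are a number $M_j$ and a radius $r_j$ with*
$$M_j\ge2160\,C^2\rho(s,R_{j-1}),\qquad\rho(s,r_j)\ge M_j^2,\qquad M_jr_j\le R_j\le3M_jr_j .$$
*Then $J\le108\,C^2$.*

*Proof.* Apply Lemma 3.2 with
$$w=R_J,\qquad L_j=\frac{R_j}{R_{j-1}},\qquad p_j=p_{L_j,R_{j-1}},\qquad h_j=\frac1{6C\,V(s,R_{j-1})}.$$
The degrees sum to $(R_J-1)/2$, and $g_j=b_{R_j}\phi_s$ by (4). The function $g_{j-1}$ has weighted sum $1$ and is supported in $B(s,R_{j-1})$. Lemma 3.3(b) therefore gives
$$\mathrm{Av}\,X_{h_j}(T_kg_{j-1})\ge\frac1{18C}.$$
Lemma 3.4 with $r=r_j$ gives $R_j\|g_j\|_{L^2}^2\le10/M_j$. Thus
$$\frac{L_j\|g_j\|_{L^2}^2}{h_j}=6C\,\rho(s,R_{j-1})\,R_j\|g_j\|_{L^2}^2\le\frac1{36C}.$$
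It follows that $3C\ge\Gamma_s(w)\ge J/(36C)$. ∎

**Theorem 4.2 (Linear growth).** *On a stable graph, $\sup_{r\ge1}V(s,r)/r<\infty$ for every node $s$.*

*Proof.* Suppose that the graph is $C$-stable and that $\rho(s,\cdot)$ is unbounded. Given $R_{j-1}$, set $M_j=2160\,C^2\rho(s,R_{j-1})$. Choose $r_j>R_{j-1}$ with $\rho(s,r_j)\ge M_j^2$. Let $R_j$ be a power of $3$ in $[M_jr_j,3M_jr_j]$. This can be repeated indefinitely, which contradicts Lemma 4.1. ∎

For groups, this yields a complete classification.

**Corollary 4.3.** *An infinite finitely generated group has a stable Cayley graph if and only if it contains $\mathbb Z$ as a subgroup of finite index.*

*Proof.* An infinite group of linear growth contains $\mathbb Z$ with finite index [9], so necessity follows from Theorem 4.2.

Conversely, such a group maps onto $\mathbb Z$ or the infinite dihedral group with finite kernel [10]. Take the full preimage of a generating set whose Cayley graph is a line. Then $\mathbf P=\mathbf P_{\mathbb Z}\otimes\mathbf E$, where $\mathbf E$ averages over a fiber. Hence
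$$T_k(\mathbf P)=T_k(\mathbf P_{\mathbb Z})\otimes\mathbf E+T_k(0)\,\mathbf I\otimes(\mathbf I-\mathbf E),$$
which has norm at most $3$. ∎

### 4.2 A Uniform Bound for Bounded Degree

A uniform estimate must depend on the degrees. Indeed, all stars are $3$-stable, since their matrices $T_k(\mathbf P)$ lie in $\{\mathbf I,\mathbf P,2\mathbf P^2-\mathbf I\}$.

For bounded degree, we show that one very large ball forces some node to see many separate increases. Let $H$ and $r$ be powers of $2$. Call the pair $(x,r)$ *$H$-heavy* if $V(x,r)\ge Hr$.

**Lemma 4.4 (Covering).** *If $r\ge4$ and $V(x,2Hr)>(4H)^{9H}r$, then $(y,r)$ is $H$-heavy for some $y\in B(x,2Hr)$.*

*Proof.* Suppose that no such pair is heavy, and put $t=r/4$. Let $\mathcal N$ be a maximal subset of $B(x,8Ht)$ that contains $x$ and has pairwise distances greater than $t$. The balls $B(y,t)$ with $y\in\mathcal N$ cover $B(x,8Ht)$, and each has volume below $Hr$. To reach a contradiction, it suffices to show that $|\mathcal N|\le(4H)^{8H}$.

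Assume $|\mathcal N|\ge2$. The balls $B(y,\lfloor t/2\rfloor)$ with $y\in\mathcal N$ are disjoint. Following a shortest path to another point of $\mathcal N$ shows that each has volume at least $1+2\lfloor t/2\rfloor\ge t$. Since $V(y,4t)<4Ht$, at most $4H$ points of $\mathcal N$ lie within distance $3t$ of a given $y\in\mathcal N$.

Cut a shortest path from $x$ to a point of $\mathcal N$ into $8H$ pieces of length at most $t$. Replace each cut point by a point of $\mathcal N$ within distance $t$. This gives a walk in $\mathcal N$ of $8H$ steps, each of length at most $3t$. There are at most $(4H)^{8H}$ such walks from $x$. ∎

**Theorem 4.5 (Uniform linear growth).** *For all $C\ge1$ and $\Delta\ge2$, there is an integer $F=F(C,\Delta)$ with the following property. If all degrees are at most $\Delta$ and $\Lambda(Fr)\le C$, then $V(x,r)<Fr$ for every node $x$. In particular, a $C$-stable graph with $m$ edges and degrees at most $\Delta$ has diameter greater than $2m/F$.*

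*Proof.* Let $J=\lfloor108C^2\rfloor+1$ and $E_0=\Delta^3$. For $j\ge1$, let $H_j$ be the least power of $2$ that is at least $(4320\,C^2E_{j-1})^2$, and let $E_j=(4H_j)^{9H_j}$. Set $F=2H_J$.

Every ball satisfies $V(y,t)<\Delta^{t+2}$. Hence an $H_j$-heavy pair has radius at least $8$, and an $H_{j+1}$-heavy pair has radius at least $8H_j$.

Suppose that $V(x,r)\ge Fr$. Put $x_J=x$, and round $r$ up to a power of two $t_J<2r$. Then $(x_J,t_J)$ is $H_J$-heavy. For $j=J-1,\dots,1$, we construct an $H_j$-heavy pair $(x_j,t_j)$ with
$$t_j\le\frac{t_{j+1}}{2H_j},\qquad \mathrm{dist}(x_j,x_{j+1})\le2t_{j+1},\qquad V(x_j,H_jt_j)\le E_jt_j. \tag{5}$$

Start with $t=t_{j+1}/(2H_j)\ge4$. Since $H_{j+1}>E_j$, Lemma 4.4 gives an $H_j$-heavy pair $(y,t)$ with $y\in B(x_{j+1},t_{j+1})$. While $V(y,H_jt)>E_jt$, apply Lemma 4.4 again to replace $(y,t)$ by an $H_j$-heavy pair $(y',t/2)$ with $\mathrm{dist}(y,y')\le H_jt$. This process stops, because heavy radii are at least $8$. The replacements move the center by at most $t_{j+1}$ in total. The final pair satisfies (5).

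Now put $s=x_1$. By (5), $\mathrm{dist}(s,x_j)\le3t_j$ for all $j$. Set $r_j=4t_j$ and $M_j=\sqrt{H_j}/2$. Then
$$\rho(s,r_j)\ge M_j^2,\qquad M_j\ge2160\,C^2E_{j-1}.$$
Let $R_0=1$, and let $R_j$ be a power of $3$ in $[M_jr_j,3M_jr_j]$.

For $1\le j<J$, we have $R_j+3t_j\le H_jt_j<t_{j+1}$. So the $R_j$ increase, and $B(s,R_j)\subseteq B(x_j,H_jt_j)$. By (5), $\rho(s,R_j)\le E_j$. Also $\rho(s,1)\le E_0$, and $3R_J\le36\sqrt{H_J}\,r\le Fr$. All hypotheses of Lemma 4.1 hold, which contradicts $J>108C^2$. ∎

This proof gives a tower of height $O(C^2)$ for $F$, which we do not claim is optimal. Under a dimension hypothesis, the same method gives the optimal order of growth of the norms.

## 5 The Optimal Rate of Instability

### 5.1 A Logarithmic Lower Bound

The following statement involves only frequencies $\theta\ge1/K$, so it also applies to finite graphs.

**Theorem 5.1.** *Let $\sigma>1$, $\kappa\ge1$ and $K\ge2$. Suppose that for all $1/K\le\theta\le\pi$,*
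$$\sup_u\mu_u[0,\theta]\le\kappa\,\theta^\sigma\qquad\text{and}\qquad\mu_s[0,\theta]\ge\theta^\sigma/\kappa .$$
*Then, for a constant $c=c(\sigma,\kappa)>0$,*
$$\frac1K\sum_{k=0}^K\|T_k(\mathbf P)\mathbf e_s\|_1\ge c\log K .$$

*Proof.* Constants below depend only on $\sigma$ and $\kappa$. Every norm in the sum is at least $1$, so we may assume that $K$ is large. Put $w=\lfloor K/3\rfloor$ and $a=\lfloor\sigma\rfloor+1$. For odd $R\le K$, let $\psi_R=b_R^{\,a}\phi_s$.

By (4), $|b_R(\cos\theta)|\le\min\{1,\pi/(R\theta)\}$. Splitting $[0,\pi]$ dyadically and using $a>\sigma$, we obtain
$$\int|b_R(\cos\theta)|^a\,d\mu_u\le U_R:=\kappa_1R^{-\sigma}\qquad\text{for all }u.$$
Cauchy–Schwarz in the spectral representation of $\langle\phi_u,T_kb_R^{\,a}\phi_s\rangle$ now bounds $|T_k\psi_R(u)|$ by $U_R$. Also $b_R(\cos\theta)\ge1/2$ on $[0,1/R]$. Hence
$$\|T_k\psi_R\|_\infty\le U_R,\qquad 4^{-a}R^{-\sigma}/\kappa\le\|\psi_R\|_{L^2}^2\le U_R .$$
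By (1) and Lemma 3.3(a), there is a constant $\eta>0$ such that
$$\int_0^{U_R}\mathrm{Av}\,X_h(T_k\psi_R)\,dh\ \ge\ 4\eta U_R=\int_0^{U_R}2\eta\sqrt{U_R/h}\,dh .$$
So some $Y=Y(R)\ge1$ satisfies
$$\mathrm{Av}\,X_{U_R/Y}(T_k\psi_R)\ge2\eta\sqrt Y. \tag{6}$$

We choose the scales adaptively, starting from $R_0=1$. Given $R_{j-1}$, put $Y_j=Y(R_{j-1})$ and $h_j=U_{R_{j-1}}/Y_j$. Let $L_j\ge3$ be the least power of $3$ with $aY_jL_j^{1-\sigma}\le\eta$, and put $R_j=L_jR_{j-1}$. Since $\sigma>1$, we have $\log L_j\le\kappa_2\sqrt{Y_j}$. Stop at the first index $J+1$ for which $aR_{J+1}>w$.

Apply Lemma 3.2 to the averages $p_j=(p_{L_j,R_{j-1}})^a$ for $j\le J$. Their sizes are at most $aL_j$, their degrees sum to at most $w$, and $g_j=\psi_{R_j}$. The subtracted term at step $j$ is at most
$$aL_jU_{R_j}/h_j=aY_jL_j^{1-\sigma}\le\eta.$$
By (6), step $j$ therefore contributes at least $\eta\sqrt{Y_j}$. Also by (6), $\mathrm{Av}\,\|T_kg_J\|_{L^1}\ge\eta\sqrt{Y_{J+1}}$. Thus
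$$\Gamma_s(w)\ge\eta\sum_{j=1}^{J+1}\sqrt{Y_j}\ge\frac\eta{\kappa_2}\log R_{J+1}\ge\frac\eta{\kappa_2}\log\frac wa .$$
Finally, $\Gamma_s(w)\le\frac6K\sum_{k=0}^K\|T_k(\mathbf P)\mathbf e_s\|_1$. ∎

### 5.2 A Matching Construction

We use a discrete version of Laakso's spaces [11]. Decomposing their Laplacian into interval problems is a known technique [12]. The point here is that the exponentially many interval problems fall into logarithmically many groups of bounded norm.

**Theorem 5.2.** *For every real $\sigma>1$, there is a bounded-degree graph of spectral dimension $\sigma$ on which $\|T_k(\mathbf P)\|_1\le6\log_2k+13$ for all $k\ge1$.*

*Proof.* **The graph.** Choose bounded positive integers $q_j$ with $q_1\cdots q_j=2^{\lfloor(\sigma-1)j\rfloor}$. Let $\Omega$ be the set of finitely supported sequences $\omega$ with $\omega_j\in\mathbb Z/q_j\mathbb Z$. An integer has *level* $j\ge1$ if it is an odd multiple of $2^j$. Zero and the odd integers have no level.

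Take one copy of the line $\mathbb Z$ for each $\omega\in\Omega$. Identify $(x,\omega)$ with $(x,\omega')$ when $x$ has level $j$ and the two sequences differ only in coordinate $j$. The resulting graph is simple and connected. Nodes of level $j$ have degree $2q_j$, and all other nodes have degree $2$.

Lift functions to $\mathbb Z\times\Omega$, where the degree weight becomes twice the counting measure. Let $\mathbf E_j$ average over coordinate $j$. Then $\mathbf Q$ averages the values at $x-1$ and $x+1$, and afterwards applies $\mathbf E_j$ if $x$ has level $j$.

**The norm bound.** Fix $u=(x,\omega)$ and $k\ge1$. Let $\mathcal L$ be the set of levels $j$ with $q_j>1$ that occur in $[x-k,x+k]$. At most one point of this interval has a level $j$ with $2^j>2k$. Hence $|\mathcal L|\le\log_2k+2$.

For $Z\subseteq\mathcal L$, define
$$\Pi_Z=\prod_{j\in Z}(\mathbf I-\mathbf E_j)\prod_{j\in\mathcal L\setminus Z}\mathbf E_j .$$
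These projections sum to the identity. On the range of $\Pi_Z$, and within $[x-k,x+k]$, the operator $\mathbf Q$ acts as the walk $\mathbf Q_Z$ on $\mathbb Z$ that is killed at all points with level in $Z$. Therefore
$$T_k\phi_u=\tfrac12\sum_{Z\subseteq\mathcal L}v_Z\otimes\Pi_Z\mathbf e_\omega,\qquad v_Z=T_k(\mathbf Q_Z)\mathbf e_x, \tag{7}$$
where $v_Z=0$ if $x$ itself is killed. By odd reflection at the nearest killed points, $v_Z$ is a sum of at most two point masses of weight $\pm\frac12$. In particular, $\|v_Z\|_1\le1$.

Consider the sets $Z$ with $\min Z=j$. The point $x$ lies in a closed interval between two consecutive points of level $j$. The only interior point of this interval that can have level at least $j$ is its midpoint. So $v_Z$ depends only on whether that midpoint is killed.

If the midpoint has a level $j'\in\mathcal L$, the sums of $\Pi_Z$ over the two resulting groups are
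$$\Big(\prod_{i\in\mathcal L,\ i<j}\mathbf E_i\Big)(\mathbf I-\mathbf E_j)\,\mathbf E_{j'}\qquad\text{and}\qquad\Big(\prod_{i\in\mathcal L,\ i<j}\mathbf E_i\Big)(\mathbf I-\mathbf E_j)(\mathbf I-\mathbf E_{j'}).$$
Their $l_1$-norms are at most $2$ and $4$. Otherwise there is a single group, of norm at most $2$. The empty set contributes at most $1$. Hence
$$\|T_k\phi_u\|_{L^1}\le1+6|\mathcal L|\le6\log_2k+13. \tag{8}$$

**The dimension.** Let $Z$ now be a random set that contains each level $j$ independently with probability $1-1/q_j$. Evaluating (7) at $u$ for every $k$ shows that $\mu_u=\frac12\mathbb E\,\mu^Z$. Here $\mu^Z$ is the spectral measure of $\mathbf Q_Z$ at $\mathbf e_x$ in $l_2(\mathbb Z)$, and it is zero if $x$ is killed.

The set $Z$ is almost surely nonempty. If $x$ is not killed, it lies between two consecutive killed points at a distance $\ell\le2^{\min Z+1}$ from each other. Let $y\le\ell/2$ be its distance to the nearer one. The sine basis gives
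$$\mu^Z[0,\theta]=\frac2\ell\sum_{1\le i\le\ell\theta/\pi}\sin^2\frac{\pi iy}{\ell}.$$
This is at most $2\theta/\pi$. It vanishes unless $2^{\min Z+1}\ge\pi/\theta$, an event of probability $O(\theta^{\sigma-1})$. Thus $\mu_u[0,\theta]=O(\theta^\sigma)$.

For the lower bound, use $\sum_{i=1}^M2\sin^2(i\varphi)\ge M+\frac12-\frac1{2\sin\varphi}$ with $\varphi=\pi y/\ell$. Since $\sin\varphi\ge2y/\ell$, we obtain
$$\mu^Z[0,\theta]\ge\frac\theta\pi-\frac1{2y}.$$
Take $k=\lceil\pi/\theta\rceil$. The interval $[x-k,x+k]$ contains at most one level above $\log_2(2k)$, and the $q_j$ are bounded. So with probability at least a constant times $\theta^{\sigma-1}$, this interval has no killed point. In that case $y>k$ and $\mu^Z[0,\theta]\ge\theta/(2\pi)$. Therefore $\mu_u[0,\theta]=\Theta(\theta^\sigma)$, uniformly in $u$. ∎

The construction also gives a lower bound on $F$. Take $q_1=\dots=q_J=q$, and $q_j=1$ for $j>J$. By the first inequality in (8), this graph is $(6J+1)$-stable. It has $V(u,r)/r\to4q^J$. Hence any constant valid in Theorem 4.5 satisfies $F(6J+1,2q)\ge q^J$.

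## 6 Theoretical Analysis of ChebyPush without Stability

In this section the graph is finite. Let $f(x)=\sum_N\zeta_Nx^N=\sum_{k\ge0}c_kT_k(x)$, where $\zeta_N\ge0$ and $\sum_N\zeta_N=1$. This covers both personalized and heat kernel PageRank.

ChebyPush [1] starts from $\hat{\mathbf y}=c_0\mathbf e_s$, $\mathbf r_{cur}=\mathbf P\mathbf e_s$ and $\mathbf r_{new}=-\mathbf e_s$. In iteration $k=1,\dots,K-1$, write $\hat{\mathbf r}_k$ for the current value of $\mathbf r_{cur}$, and set
$$\epsilon_k=\frac{\epsilon}{4K\sum_{l=k}^K|c_l|},\qquad S_k=\{u:|\hat{\mathbf r}_k(u)|>\epsilon_kd_u\}.$$
The iteration adds $c_k\hat{\mathbf r}_k|_{S_k}$ to $\hat{\mathbf y}$ and $2\mathbf P(\hat{\mathbf r}_k|_{S_k})$ to $\mathbf r_{new}$. It then negates $\mathbf r_{cur}$ on $S_k$ and swaps the two vectors. The *work* is the number of neighbor updates, $\sum_k\mathrm{vol}(S_k)$.

We use the deviation identity of [1], which holds for arbitrary sets $S_k$ and does not assume stability:
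$$T_k(\mathbf P)\mathbf e_s=\hat{\mathbf r}_k+2\sum_{l=1}^{k-1}T_{k-l}(\mathbf P)\delta_l,\qquad\delta_l=\hat{\mathbf r}_l|_{\mathcal V\setminus S_l}. \tag{9}$$

### 6.1 Accuracy on Every Graph

The first lemma is an instance of the classical energy identity for over-relaxation with parameter $2$.

**Lemma 6.1.** *For any choice of the sets $S_k$, we have $\|\mathbf D^{-1}\hat{\mathbf r}_k\|_{L^2}^2\le1/d_s$.*

*Proof.* The operator $\mathbf M(z,z')=(z-\mathbf Qz',\,z'-\mathbf Qz)$ is positive semidefinite on $L^2\oplus L^2$. The state $(g,g')=(\mathbf D^{-1}\mathbf r_{cur},\mathbf D^{-1}\mathbf r_{new})$ initially equals $\mathbf M\mathbf z$ for $\mathbf z=(0,-\phi_s)$. At that time $\langle\mathbf z,\mathbf M\mathbf z\rangle=1/d_s$.

Pushing a set $S$ replaces $\mathbf z$ by $\mathbf z-2(g|_S,0)$. This changes $\langle\mathbf z,\mathbf M\mathbf z\rangle$ by $-4\langle g|_S,g\rangle+4\|g|_S\|_{L^2}^2=0$. Swapping also preserves it. Cauchy–Schwarz for $\mathbf M$ now gives
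$$\|g\|_{L^2}^2=\langle(g,0),\mathbf M\mathbf z\rangle\le\|g\|_{L^2}\,d_s^{-1/2}.\qquad∎$$

**Lemma 6.2.** *All $c_k$ are nonnegative, and they sum to $1$. For $l\ge1$, the function $f_l=c_l+2\sum_{j\ge1}c_{l+j}T_j$ has nonnegative Taylor coefficients.*

*Proof.* Let $\xi_N$ be simple random walk on $\mathbb Z$ started at $0$, and let $\tau_l$ be its hitting time of $l$. Carne's identity $x^N=\mathbb E\,T_{\xi_N}(x)$ [13] proves the first claim. It also gives $c_k=2\sum_N\zeta_N\Pr[\xi_N=k]$ for $k\ge1$.

By first passage and symmetry,
$$\Pr[\xi_N=l+|j|]=\sum_{t\le N}\Pr[\tau_l=t]\,\Pr[\xi_{N-t}=j].$$
Therefore
$$f_l(x)=\sum_{j\in\mathbb Z}c_{l+|j|}T_j(x)=2\sum_N\zeta_N\sum_{t\le N}\Pr[\tau_l=t]\,x^{N-t}.\qquad∎$$

Call $K$ *admissible* if $\sum_{k\ge K}c_k\le\epsilon/(4K)$. This is slightly stronger than the truncation condition of [1]. For personalized PageRank with teleportation probability $\alpha$, it is shown in [1] that $c_k$ is proportional to $\beta^k$ for $k\ge1$, where
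$$\beta=\frac{1-\sqrt{2\alpha-\alpha^2}}{1-\alpha}.$$
In that case some $K=O(\alpha^{-1/2}\log\frac2{\alpha\epsilon})$ is admissible.

**Theorem 6.3.** *If $K$ is admissible, then on every graph ChebyPush satisfies $\|\mathbf D^{-1}(f(\mathbf P)\mathbf e_s-\hat{\mathbf y})\|_\infty<\epsilon$, and its work is at most $16K^3/\epsilon^2$.*

*Proof.* By Lemma 6.1, $\mathrm{vol}(S_k)\le\epsilon_k^{-2}\le16K^2/\epsilon^2$. This bounds the work.

For the error, continue the recurrence with $S_k=\mathcal V$ for $k\ge K$. By (9),
$$f(\mathbf P)\mathbf e_s-\hat{\mathbf y}=\sum_{l=1}^{K-1}f_l(\mathbf P)\delta_l+\sum_{k\ge K}c_k\hat{\mathbf r}_k .$$
Lemma 6.1 gives $\|\mathbf D^{-1}\hat{\mathbf r}_k\|_\infty\le1$. So the last sum contributes at most $\epsilon/(4K)$ to the error, and $\|\mathbf D^{-1}\delta_l\|_\infty\le\min\{\epsilon_l,1\}$.

By Lemma 6.2, $f_l(\mathbf Q)$ has norm at most $f_l(1)\le2\sum_{k\ge l}c_k$ on $L^\infty$. Hence
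$$\|\mathbf D^{-1}f_l(\mathbf P)\delta_l\|_\infty\le2\min\{\epsilon_l,1\}\Big(\sum_{k=l}^Kc_k+\sum_{k>K}c_k\Big)\le\frac\epsilon K .$$
The total error is at most $(K-1)\epsilon/K+\epsilon/(4K)<\epsilon$. ∎

### 6.2 The Exponent Two Is Necessary

**Theorem 6.4.** *For every $\eta>0$, there is a fixed $\alpha\in(0,1)$ with the following property. For all small $\epsilon$ and every admissible $K$, there is a graph on which ChebyPush for personalized PageRank performs work at least $\epsilon^{-2+\eta}$.*

*Proof.* Fix $\lambda>1$ and $\alpha$. Implied constants may depend on both. Take layers $\mathcal V_0=\{s\},\mathcal V_1,\dots,\mathcal V_K$ of sizes $n_i=\lceil\lambda^i\rceil$, and join consecutive layers completely.

Let $z_i$ be the common value of $\hat{\mathbf r}_i(u)/d_u$ on $\mathcal V_i$. If $\mathcal V_i\subseteq S_i$ and $i+2\le K$, then
$$z_{i+1}=\frac{2n_i}{n_i+n_{i+2}}\,z_i=q\,\big(1+O(\lambda^{-i})\big)\,z_i,\qquad q=\frac2{1+\lambda^2}<1 .$$
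Thus $z_i=\Theta(q^i)$ as long as each earlier layer was pushed when first reached. On the other hand, $\epsilon_i\le\epsilon/c_i=O(\epsilon\beta^{-i})$. By induction, $\mathcal V_i\subseteq S_i$ for all $i$ up to
$$i^*=\frac{\log(1/\epsilon)}{\log(1/(q\beta))}-O(1).$$
These iterations do take place. Admissibility gives $K\ge\log(1/\epsilon)/\log(1/\beta)-O(1)$, which exceeds $i^*+2$ for small $\epsilon$.

The work is at least $\mathrm{vol}(\mathcal V_{i^*})\ge\lambda^{2i^*}=\Theta(\epsilon^{-\chi})$, where
$$\chi=\frac{\log\lambda^2}{\log\big((1+\lambda^2)/(2\beta)\big)}.$$
As $\alpha\to0$ we have $\beta\to1$. If we then let $\lambda\to1$, we get $\chi\to2$. Choose the parameters so that $\chi>2-\eta$. ∎

For fixed $\alpha$, the least admissible $K$ is $O(\log(1/\epsilon))$. So the bound $O(K^2/\epsilon)$ is false without the stability assumption. On these graphs ChebyPush is polynomially slower than the classical Push algorithm, which takes $O(1/(\alpha\epsilon))$ time [14].

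## 7 Further Related Work

**Local PageRank computation.** Zhou [15] and Cui, Wei and Yang [16] obtain $\tilde O(1/(\sqrt\alpha\,\epsilon))$ time on all undirected graphs. Li, Xu, Yang and Zhou [17] obtain $\epsilon^{-1-o(1)}$ time with idealized linear solves. Section 6 analyzes ChebyPush itself and makes no claim to improve on these algorithms.

**Logarithmic lower bounds.** Olevskiĭ and Bochkarev proved logarithmic lower bounds for the Lebesgue functions of uniformly bounded orthonormal systems [18, 19]. The idea of accumulating $L^1$-norm over separated scales is familiar from that work. Here it is applied to the time variable at each node, and the gain at each scale comes from the growth of the graph.

## 8 Conclusion

The stability assumption forces linear volume growth. In every spectral dimension above one it fails at least logarithmically, and that rate is attained. Without the assumption, ChebyPush remains accurate for nonnegative GP functions, but its work can be nearly quadratic in $1/\epsilon$.

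Two matters remain open. We have not characterized the stable graphs among those of linear growth. The best constant $F(C,\Delta)$ is known only to lie between $\Delta^{\Omega(C)}$, for large $C$ and $\Delta$, and a tower function.
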